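\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\mathcal{#1}}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Convergence rates for a Radau collocation method applied to
unconstrained optimal control on finite and infinite horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local convergence rates are proved for collocation at $N$ Radau points applied
to an unconstrained optimal control problem whose horizon, finite or infinite,
is mapped onto $[-1,1]$. The extremal is assumed to satisfy the strengthened
Legendre condition and to have a positive second variation along the linearized
dynamics. On an infinite horizon the cost is undiscounted, and the extremal is
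assumed to approach an equilibrium where the linear-quadratic approximation is
convex, stabilizable, and detectable. The Jacobian of the dynamics need not be
small. On a finite horizon, the sup-norm error of a discrete local minimizer is
$O(N^{-\eta})$ when the mapped state and costate have $\eta+1\ge2$ square
integrable derivatives. On an infinite horizon, the logarithmic map with scale
$L$ gives the error $O(N^{-2L\sigma})$ when the data are sufficiently smooth and
the extremal decays like $e^{-\sigma t}$. For analytic data, the rational map
gives $O(\exp(-\epsilon N^{2/3}))$, and for each $b>1$ an explicit map gives
$O(\exp(-\epsilon N/(\log N)^b))$. For the error over the whole time axis, the
exponent $2/3$ is sharp for every nonconstant extremal, and there is a
linear-quadratic problem for which no fixed map achieves $b=1$.
\end{abstract}

\section{Introduction}

We study the convergence of Radau collocation for the control problem
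\begin{equation}\label{P}
\begin{array}{cl}
\mbox{minimize} & C(x(t_f))+\displaystyle\int_0^{t_f} g(x(t),u(t))\,dt\\[.1in]
\mbox{subject to} & \dot x(t)=f(x(t),u(t)),\quad t\in I,\qquad x(0)=x_0,
\end{array}
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. Either $t_f<\infty$ and $I=[0,t_f]$, or
$t_f=\infty$, $I=[0,\infty)$, and $C=0$. Put $J=[-1,1]$ in the first case and
$J=[-1,1)$ in the second. A \emph{time map} is a continuously differentiable
bijection $\phi:J\to I$, independent of $N$, with $\inf\phi'>0$. A prime denotes
differentiation in $\tau\in J$ and a dot differentiation in $t=\phi(\tau)$.

Let $\C{P}_N$ be the polynomials of degree at most $N$ and let $P_N$ be the
Legendre polynomial. For $\nu=\pm1$, the Radau points $\tau_1<\dots<\tau_N$ are
the zeros of
\[
q=(P_N-\nu P_{N-1})/2 .
\]
One of them is $\nu$, and the others lie in $(-1,1)$. Both signs are allowed when
$t_f<\infty$, while $\nu=-1$ when $t_f=\infty$. Let $\omega_i$ be the quadrature
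weights, $t_i=\phi(\tau_i)$, and $h_i=\omega_i\phi'(\tau_i)$. The scheme of Garg
et al.\ \cite{GHR,Garg} is
\begin{equation}\label{D}
\begin{array}{cl}
\mbox{minimize} & C(x(1))+\sum_{i=1}^N h_i\,g(x(\tau_i),u_i)\\[.05in]
\mbox{subject to} & x'(\tau_i)=\phi'(\tau_i)f(x(\tau_i),u_i),\quad 1\le i\le N,\\[.03in]
& x(-1)=x_0,\quad x\in\C{P}_N^n .
\end{array}
\end{equation}

Hager, Hou, and Rao \cite[Thm.~1.1]{HHR} treat the case $t_f=2$,
$\phi(\tau)=1+\tau$, $g=0$. They obtain the error $O(N^{2-\eta})$ at the
collocation points when the state and costate lie in $\C{C}^{\eta+1}$,
$\eta\ge3$. They require positive definite Hessians for $C$ and for the
Hamiltonian, the bound $1/4$ for the norms of $\nabla_xf$ and its transpose, and
four bounds on integration matrices, which were later proved in
\cite{CDHY,HHMRW}. The best published estimate known to us is that of Hager, Hou,
Mohapatra, Rao, and Wang \cite{HHMRW}. On a single interval it gives
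$O(N^{1/2-\eta})$ for solutions in the Sobolev space $\C{H}^{\eta+1}$,
$\eta\ge1$, again with positive definite Hessians and a small Jacobian. That paper
also covers control constraints and $hp$ meshes, which are not considered here.
The Gauss scheme is analyzed in \cite{HLMRW}, where it is posed as an open problem
to assume convexity only along the linearized dynamics.

None of these results applies to an infinite horizon, although this was one of
the original uses of the Radau points: the end point that is not collocated can
represent $t=\infty$. Fahroo and Ross \cite{FR} use a rational map for this
purpose, and Garg, Hager, and Rao \cite{GHR} also use logarithmic maps. The
transformed dynamics carry the nonintegrable factor $\phi'$, so that a smallness
condition cannot be recovered by subdividing $J$. We know of no convergence rate
for (\ref{D}) in this setting. Indeed, Elgindy and Refat \cite{ER} argue that a
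related Gegenbauer scheme diverges, and they conjecture divergence for Radau
points in floating point arithmetic.

Our aim is a single error bound, in exact arithmetic, that sharpens the theorem of
\cite{HHR}, weakens its hypotheses, and remains valid when $t_f=\infty$.

Let $H(x,u,\lambda)=g(x,u)+\lambda\tr f(x,u)$. An \emph{extremal} is a triple
$(x^*,u^*,\lambda^*)\in\C{C}^1\times\C{C}^0\times\C{C}^1$ on $I$ that satisfies
the constraints of (\ref{P}) and
\begin{equation}\label{pmp}
\dot\lambda^*=-\nabla_xH(x^*,u^*,\lambda^*),\qquad
\nabla_uH(x^*,u^*,\lambda^*)=0,\qquad
\lambda^*(t_f)=\nabla C(x^*(t_f)).
\end{equation}
Values at $t=\infty$ are limits. Along the extremal, define
\[
A=\nabla_xf,\quad B=\nabla_uf,\quad Q=\nabla_{xx}H,\quad S=\nabla_{xu}H,\quad
R=\nabla_{uu}H,\quad G=\nabla^2C(x^*(t_f)),
\]
\[
\bar A=A-BR^{-1}S\tr,\qquad M=Q-SR^{-1}S\tr .
\]
We make three assumptions.
\begin{itemize}
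\item[(A1)] $(x^*,u^*,\lambda^*)$ is an extremal, $f$ and $g$ are $\C{C}^2$ on a
neighborhood of the closure of $\{(x^*(t),u^*(t)):t\in I\}$, and $C$ is $\C{C}^2$
near $x^*(t_f)$. If $t_f=\infty$, then the extremal tends to $0$ as $t\to\infty$,
and $f$, $g$, and $\nabla g$ vanish at $(0,0)$.
\item[(A2)] $R(t)$ is positive definite for $0\le t\le t_f$, and
\[
\C{Q}(y,v):=y(t_f)\tr Gy(t_f)+\int_I\left(y\tr Qy+2y\tr Sv+v\tr Rv\right)dt>0
\]
for all nonzero $(y,v)\in\C{H}^1(I)\times\C{L}^2(I)$ with $\dot y=Ay+Bv$ and
$y(0)=0$.
\item[(A3)] If $t_f=\infty$, then $M(\infty)$ is positive semidefinite, and there
are matrices $K_1$ and $K_2$ such that $A(\infty)+B(\infty)K_1$ and
$\bar A(\infty)+K_2M(\infty)$ are Hurwitz (all eigenvalues have negative real
part).
\end{itemize}
Assumption (A3) is void on a finite horizon. On an infinite horizon it consists of
the usual convexity, stabilizability, and detectability conditions of the
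linear-quadratic regulator, imposed only at the equilibrium. It allows
$A(\infty)$ to be unstable.

For a function $w$ of $\tau$, write $w_i=w(\tau_i)$ and $\partial w=w'/\phi'$.
For functions, or for vectors of nodal values, define the \emph{$h$-norms}
\[
\langle v,w\rangle=\sum_{i=1}^Nh_i\,v_i\tr w_i,\qquad
\|w\|_0^2=\langle w,w\rangle,\qquad
\|w\|_1^2=\|w\|_0^2+\|\partial w\|_0^2 .
\]
They are discrete versions of the norms of $\C{L}^2(I)$ and $\C{H}^1(I)$. Let
$\C{V}_N=\{w\in\C{P}_N^n:w(-1)=0\}$. We represent the multipliers of (\ref{D}) by a
polynomial $\lambda\in\C{P}_{N-1}^n$, so that the Lagrangian is
$C(x(1))+\sum_ih_iH(x_i,u_i,\lambda_i)-\langle\lambda,\partial x\rangle$. The
first-order conditions are
\begin{equation}\label{kkt}
\begin{aligned}
&(\partial x)_i=f(x_i,u_i),\quad \nabla_uH(x_i,u_i,\lambda_i)=0
\quad(1\le i\le N),\qquad x(-1)=x_0,\\
&\langle\lambda,\partial w\rangle=\nabla C(x(1))\tr w(1)
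+\langle\nabla_xH(x,u,\lambda),w\rangle\quad\mbox{for all }w\in\C{V}_N .
\end{aligned}
\end{equation}

Put $z^*=(x^*,\lambda^*)$ and $\zeta=z^*\circ\phi$, a continuous function on
$[-1,1]$. The state and costate errors are measured over the entire horizon:
\[
\delta(x,u,\lambda)=\|(x,\lambda)-\zeta\|_\infty+\max_i|u_i-u^*(t_i)| .
\]
Let $E_N(w)$ be the sup-norm distance from $w$ to the polynomials of degree at
most $N$, and let
\begin{equation}\label{EN}
\C{E}_N=\min\left\{\|\zeta-p\|_1+\|\zeta-p\|_\infty:\;
p\in\C{P}_{N-1}^{2n},\ p(-1)=\zeta(-1)\right\}.
\end{equation}
For $t_f=\infty$ we single out three families of maps. With $s=(1-\tau)/2$ and
parameters $L,\beta>0$, they are
\[
\phi_{\log}=-L\log s,\qquad
\phi_{\rm pow}=L(s^{-\beta}-1),\qquad
\phi_{\exp}=L(\exp(s^{-\beta})-e).
\]
The rational map $L(1+\tau)/(1-\tau)$ is $\phi_{\rm pow}$ with $\beta=1$. Set
$\kappa_N=1$ if $t_f<\infty$ or $\phi=\phi_{\log}$, and $\kappa_N=N$ for all other
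time maps.

\begin{theorem}\label{main}
Let {\rm (A1)--(A3)} hold, and let $\phi$ be any time map for which
$\kappa_N\C{E}_N\to0$. There are constants $c,\rho>0$ such that, for all large
$N$, the system $(\ref{kkt})$ has exactly one solution $(x^N,u^N,\lambda^N)$ with
$\delta_N:=\delta(x^N,u^N,\lambda^N)\le\rho$. The pair $(x^N,u^N)$ is a strict
local minimizer of $(\ref{D})$, and
\begin{equation}\label{maineq}
E_N(\zeta)\le\delta_N\le c\,\kappa_N\C{E}_N .
\end{equation}
\end{theorem}

\begin{theorem}\label{rates}
Let {\rm (A1)--(A3)} hold. In each case below, $\kappa_N\C{E}_N\to0$, and the
stated bound holds for large $N$ with constants $c,\epsilon>0$ independent of $N$.
\begin{itemize}
\item[\rm(a)] If $t_f<\infty$, then $\delta_N\le cE_{N-2}(\zeta')\to0$. If
moreover $\zeta\in\C{H}^{\eta+1}(-1,1)$ for an integer $\eta\ge1$, then
$\delta_N\le cN^{-\eta}$.
\item[\rm(b)] If $\phi=\phi_{\log}$, $z^*(t)=O(e^{-\sigma t})$ with $\sigma>0$, and
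$f,g\in\C{C}^\ell$ for an integer $\ell\ge2L\sigma+2$, then
$\delta_N\le cN^{-2L\sigma}$.
\item[\rm(c)] If $\phi=\phi_{\rm pow}$ and $f,g$ are real analytic, then
$\delta_N\le c\exp(-\epsilon N^{2\beta/(2\beta+1)})$.
\item[\rm(d)] If $\phi=\phi_{\exp}$ and $f,g$ are real analytic, then
$\delta_N\le c\exp(-\epsilon N/(\log N)^{1+1/(2\beta)})$.
\end{itemize}
\end{theorem}

The hypotheses of \cite[Thm.~1.1]{HHR} imply (A1)--(A3). Thus (a) improves that
theorem by the factor $N^2$, and it improves the unconstrained single interval
case of \cite{HHMRW} by $N^{1/2}$. The main contribution is the infinite horizon
case. There the exponential decay required in (b) always holds for some $\sigma$:
by Lemma~\ref{decay}, the number
\[
\sigma^*=\sup\{\sigma:z^*(t)=O(e^{-\sigma t})\}
\]
is positive, and it is finite if $x_0\ne0$. The infinite horizon rates are sharp
in the following sense.

\begin{theorem}\label{lower}
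Let $t_f=\infty$ and $x_0\ne0$, and let {\rm (A1)--(A3)} hold.
\begin{itemize}
\item[\rm(a)] If $\phi=\phi_{\log}$, $f,g\in\C{C}^\infty$, and $L\sigma^*$ is not
an integer, then $\limsup_{N}\log\delta_N/\log N=-2L\sigma^*$.
\item[\rm(b)] If $\phi=\phi_{\rm pow}$ and $f,g$ are real analytic, then there is
a constant $K$ such that $\delta_N\ge\exp(-KN^{2\beta/(2\beta+1)})$ for infinitely
many $N$.
\item[\rm(c)] Let $n=m=2$, $f=u$,
$g=\frac12(x\tr{\rm diag}(1,2)\,x+|u|^2)$, and $x_0=(1,1)$. For every time map and
every $\epsilon>0$, we have $E_N(\zeta)\ge\exp(-\epsilon N/\log N)$ for infinitely
many $N$.
\end{itemize}
\end{theorem}

Rates of these forms are familiar in approximation theory. The order $N^{-2a}$ for
$(1-\tau)^a$ goes back to Bernstein, the exponent $2/3$ appears in Boyd's work on
rational expansions \cite{Boyd}, and $\phi_{\exp}$ is suggested by double
exponential quadrature \cite{TM}. What has to be shown is that the solution of the
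nonlinear program (\ref{D}) attains them. This requires stability in the
$h$-norms, although $\sum_ih_i$ is unbounded and single steps $h_i$ may be
exponentially large in $N$.

Section~\ref{abstract} writes (\ref{kkt}) as a fixed point equation, following the
general plan of \cite{DHV,HHR}, and Section~\ref{residual} estimates the residual.
Section~\ref{inverse} inverts the linearized dynamics for an arbitrary time map.
Section~\ref{hbounds} proves stability of the linearized optimality system in the
$h$-norms. Section~\ref{supbounds} passes to the sup-norm and proves
Theorems~\ref{main} and~\ref{rates}. Section~\ref{sharp} contains the proof of
Theorem~\ref{lower} and two examples.

\medskip
\noindent{\bf Notation.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\infty$ and
$\|\cdot\|_{\C{L}^2}$ for the norms on $[-1,1]$. The constants $c$ may depend on the
problem and on $\phi$, but never on $N$. A matrix function of $t$ acts on nodal
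values by $(Ay)_i=A(t_i)y_i$. The interpolant of $\psi$ in $\C{P}_{N-1}$ at the
Radau points is $\C{I}_N\psi$. We use four facts about these points. The first is
classical \cite[25.4.31]{AS}, and the others are verified in the Appendix.
\begin{itemize}
\item[(R1)] $\omega_i=(1+\nu\tau_i)/(NP_{N-1}(\tau_i))^2>0$, and the quadrature is
exact on $\C{P}_{2N-2}$. Hence it converges for every continuous function, and
\begin{equation}\label{parts}
\langle\mu,\partial w\rangle+\langle\partial\mu,w\rangle=\mu(1)\tr w(1)
\qquad\mbox{for }\mu\in\C{P}_{N-1}^n,\ w\in\C{V}_N .
\end{equation}
\item[(R2)] $\|\psi-\C{I}_N\psi\|_{\C{C}^1}\le cN^3E_{N-2}(\psi')$ for
$\psi\in\C{C}^1[-1,1]$.
\item[(R3)] If $\nu=-1$ and $p\in\C{P}_{N-1}^n$, then
$\int_{-1}^1(1-\tau)|p|^2d\tau\le\sum_i\omega_i(1-\tau_i)|p_i|^2$.
\item[(R4)] If $\nu=-1$, then $1-\tau_i\ge N^{-2}$ for all $i$, and
$\sum_i\omega_i(1-\tau_i)^{-2}\le4N^2$.
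\end{itemize}
For the theorems of Jackson, Markov, and Bernstein, see \cite{DL}. Assumptions
(A1)--(A3) are in force throughout.

\section{Abstract setting}\label{abstract}

The linearization of (\ref{kkt}) at the extremal leads to the following system for
$\Theta=(y,v,\mu)\in\C{X}:=\C{V}_N\times\R^{mN}\times\C{P}_{N-1}^n$:
\begin{align}
\C{A}_N(y,v):=\partial y-Ay-Bv&=r^1,\label{L1}\\
\langle\mu,\partial w\rangle&=(Gy(1)+r^4)\tr w(1)
+\langle A\tr\mu+Qy+Sv+r^2,w\rangle\quad(w\in\C{V}_N),\label{L2}\\
B\tr\mu+S\tr y+Rv+r^3&=0 .\label{L3}
\end{align}
Equations (\ref{L1}) and (\ref{L3}) are imposed at the nodes. The data
$r=(r^1,r^2,r^3,r^4)$ lie in $\C{Y}:=\R^{nN}\times\R^{nN}\times\R^{mN}\times\R^n$.
The two spaces carry the norms
\begin{align*}
\|\Theta\|_{\C{X}}&=\|y\|_1+|y(1)|+\|v\|_0+\|\mu\|_0
+\kappa_N^{-1}\big(\|y\|_\infty+\max_i|v_i|+\|\mu\|_\infty\big),\\
\|r\|_{\C{Y}}&=\|r\|_h+\kappa_N^{-1}\max_i|r^3_i|,\qquad
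\|r\|_h=\|r^1\|_0+\|r^2\|_0+\|r^3\|_0+|r^4| .
\end{align*}

Let $p=(\tilde x,\tilde\lambda)$ attain the minimum in (\ref{EN}). Associate with
$\Theta$ the point
\[
x=\tilde x+y,\qquad u_i=u^*(t_i)+v_i,\qquad\lambda=\tilde\lambda+\mu ,
\]
and define $r(\Theta)\in\C{Y}$ by
\begin{align*}
r^1(\Theta)&=f(x,u)-\partial\tilde x-Ay-Bv,\\
r^2(\Theta)&=\nabla_xH(x,u,\lambda)+\partial\tilde\lambda-A\tr\mu-Qy-Sv,\\
r^3(\Theta)&=\nabla_uH(x,u,\lambda)-B\tr\mu-S\tr y-Rv,\\
r^4(\Theta)&=\nabla C(x(1))-\tilde\lambda(1)-Gy(1).
\end{align*}
By (\ref{parts}) applied to $\tilde\lambda$, the point $(x,u,\lambda)$ solves
(\ref{kkt}) if and only if $\Theta$ solves (\ref{L1})--(\ref{L3}) with
$r=r(\Theta)$. Let $\C{D}_\rho$ be the convex set of those $\Theta$ for which
$\delta(x,u,\lambda)\le\rho$.

\begin{lemma}\label{lip}
For each $\varepsilon>0$ there is $\rho>0$, independent of $N$, such that
$\|r(\Theta)-r(\bar\Theta)\|_{\C{Y}}\le\varepsilon\|\Theta-\bar\Theta\|_{\C{X}}$
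for all $\Theta,\bar\Theta\in\C{D}_\rho$.
\end{lemma}

\begin{proof}
The $i$th components of $r^1,r^2,r^3$ depend only on $(y_i,v_i,\mu_i)$, and $r^4$
depends only on $y(1)$. Their Jacobians are differences of values of $\nabla f$,
$\nabla^2H$, or $\nabla^2C$ at a point of the extremal and at a point within
distance $\rho$ of it. The range of the extremal has compact closure, so these
Jacobians tend to zero with $\rho$, uniformly in $i$ and $N$. Apply the mean value
inequality to each component, and then take weighted sums of squares or maxima.
\end{proof}

To apply the contraction principle, it remains to estimate $r(0)$ and to bound the
solution operator of (\ref{L1})--(\ref{L3}) uniformly in $N$.

\section{Analysis of the residual}\label{residual}

\begin{lemma}\label{res}
If $\C{E}_N$ is sufficiently small, then $\|r(0)\|_{\C{Y}}\le c\,\C{E}_N$.
\end{lemma}

\begin{proof}
Let $w=\zeta-p$. Since $(\partial\zeta)_i=\dot z^*(t_i)$, the state equation and
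(\ref{pmp}) give
\[
|r^1_i(0)|+|r^2_i(0)|\le c(|w_i|+|(\partial w)_i|),\qquad
|r^3_i(0)|\le c|w_i|,\qquad|r^4(0)|\le c|w(1)| .\qedhere
\]
\end{proof}

The estimates for $\C{E}_N$ depend on the behavior of the extremal at infinity,
which is standard.

\begin{lemma}\label{decay}
Let $t_f=\infty$.
\begin{itemize}
\item[\rm(i)] $\sigma^*>0$, and $\sigma^*<\infty$ if $x_0\ne0$.
\item[\rm(ii)] If $f,g\in\C{C}^\ell$ and $z^*(t)=O(e^{-\sigma t})$, then
$z^*\in\C{C}^\ell$ and its derivatives through order $\ell$ are $O(e^{-\sigma t})$.
\item[\rm(iii)] If $f,g$ are real analytic, then there are $c,d,\sigma>0$ such that
for each $t\ge0$, $z^*$ extends holomorphically to the disk with center $t$ and
radius $d(1+t)$, where it is bounded by $ce^{-\sigma t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $R$ is invertible, the equation $\nabla_uH=0$ determines $u$ as a function of
$z=(x,\lambda)$ near each point of the extremal and near the origin. Thus $z^*$
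locally solves an equation $\dot z=\C{F}(z)$, where $\C{F}$ is $\C{C}^{\ell-1}$ if
$f,g\in\C{C}^\ell$, and analytic if $f,g$ are analytic. For all large $t$ we may
use the field defined near the origin. It satisfies $\C{F}(0)=0$ and
\[
\nabla\C{F}(0)=\begin{pmatrix}\bar A&-BR^{-1}B\tr\\-M&-\bar A\tr\end{pmatrix}(\infty).
\]
If $(y,\mu)$ were an eigenvector with a purely imaginary eigenvalue, then combining
the two block equations would give $|R^{-1/2}B\tr\mu|^2+|M^{1/2}y|^2=0$. Then $y$
and $\mu$ would satisfy eigenvalue equations with imaginary eigenvalues for
$\bar A+K_2M$ and $(A+BK_1)\tr$, and both would vanish by (A3). Hence the origin is
hyperbolic, and $\sigma^*>0$ by the stable manifold theorem
\cite[Ch.~IX]{Hartman}. By local uniqueness, the set where $(z^*,u^*)=0$ is open
and closed in $I$, so it is empty if $x_0\ne0$. In that case $z^*(t)\ne0$ and
$|\dot z^*(t)|\le c|z^*(t)|$ for large $t$, which gives $\sigma^*<\infty$.

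For (ii), the $j$th derivative of $z^*$ is $\C{F}_j(z^*)$, where $\C{F}_1=\C{F}$ and
$\C{F}_{j+1}=(\nabla\C{F}_j)\C{F}$. Near the origin $|\C{F}_j(z)|\le c|z|$ for
$j\le\ell$.

For (iii), choose $\Lambda>0$ with $|\C{F}(z)|\le\Lambda|z|$ on a complex ball about
the origin, and let $0<2\sigma<\sigma^*$. For large $t$, Gronwall's inequality along
rays bounds the holomorphic solution through $z^*(t)$ at a complex time $\hat t$ by
$ce^{-2\sigma t+\Lambda|\hat t-t|}$, as long as the solution stays in the ball. It
therefore continues to the disk of radius $\sigma t/\Lambda$, where it is bounded
by $ce^{-\sigma t}$. Bounded $t$ are covered by local analyticity and compactness.
\end{proof}

\begin{proposition}\label{approx}
In each case of Theorem~$\ref{rates}$, the bound stated for $\delta_N$ holds for
$\kappa_N\C{E}_N$.
\end{proposition}

\begin{proof}
(a) Here $\phi'$ is bounded above and below. If $p(-1)=\zeta(-1)$ and
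$w=\zeta'-p'$, then
\[
\C{E}_N^2\le c\Big(\|w\|_{\C{L}^2}^2+\sum_i\omega_i|w_i|^2\Big).
\]
Taking for $p'$ the best uniform approximation gives
$\C{E}_N\le cE_{N-2}(\zeta')$. If $\zeta'\in\C{H}^\eta$, take for $p'$ the
$\C{H}^1$ projection of $\zeta'$ onto $\C{P}_{N-2}^{2n}$. It satisfies
$\|w\|_{\C{L}^2}+N^{-1}\|w'\|_{\C{L}^2}\le cN^{-\eta}$ \cite[Sect.~5.4]{CHQZ}. By a
theorem of Freud \cite{Freud}, a function of total variation $V$ on $[-1,1]$ has a
majorant in $\C{P}_{2N-2}$ whose integral exceeds its own by at most $cV/N$. Apply
this to $|w|^2$ and use (R1):
\[
\sum_i\omega_i|w_i|^2\le\|w\|_{\C{L}^2}^2
+cN^{-1}\|w\|_{\C{L}^2}\|w'\|_{\C{L}^2}\le cN^{-2\eta}.
\]

In the remaining cases we work with the even, $2\pi$-periodic function
\begin{equation}\label{Z}
Z(\theta)=\zeta(\cos\theta)\sim\sum_{j\ge0}a_j\cos j\theta,
\qquad s=\sin^2(\theta/2).
\end{equation}

(b) Put $a=L\sigma$. By Lemma~\ref{decay}(ii) and the chain rule,
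$|Z^{(j)}(\theta)|\le c|\theta|^{2a-j}$ for $0<|\theta|\le\pi$ and $j\le\ell$. Let
$\chi$ be smooth, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Let $Z_N$
be the periodic extension of $\chi(N|\theta|)Z(\theta)$ from $[-\pi,\pi]$. Since
$\ell\ge2a+2$,
\[
|Z-Z_N|\le cN^{-2a},\qquad
|Z_N^{(\ell)}(\theta)|\le cN^{\ell-2a}(1+N\,{\rm dist}(\theta,2\pi\mathbb{Z}))^{-2}.
\]
Let $\Psi$ be an even Schwartz function whose Fourier transform equals $1$ near $0$
and is supported in $(-1,1)$. Then
\[
\int_\R\Psi(\vartheta)Z_N(\theta-\vartheta/N)\,d\vartheta=p(\cos\theta)
\quad\mbox{for some }p\in\C{P}_{N-1}^{2n}.
\]
Put $W(\theta)=Z_N(\theta)-p(\cos\theta)$. The function $\Psi$ has integral one, and
its higher moments vanish. Moreover, the bound for $Z_N^{(\ell)}$ changes by at most
the factor $(1+|\vartheta|)^2$ when $\theta$ moves by at most $|\vartheta|/N$. So
Taylor's formula for $Z_N^{(j)}$, with a remainder of order $\ell-j$, yields
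\[
|W^{(j)}(\theta)|\le cN^{j-2a}(1+N\theta)^{-2},\qquad0\le\theta\le\pi,\quad j=0,1,2 .
\]
In particular $w=\zeta-p$ satisfies $\|w\|_\infty\le cN^{-2a}$.

Write $\tau_i=\cos\theta_i$. By (R4), $\theta_i>1/N$. So near each node
$w(\cos\theta)=W(\theta)$ and $L|\partial w|=\tan(\theta/2)|W^{(1)}(\theta)|$. If
$\theta_i\le\pi/2$, this gives
\[
|w_i|^2+|(\partial w)_i|^2\le cN^{-4a}(N\theta_i)^{-2}\le cN^{-4a-2}(1-\tau_i)^{-1}.
\]
For $\theta\ge\pi/2$, we have $|W^{(1)}(\theta)|\le c(\pi-\theta)N^{-2a}$ because
$W^{(1)}(\pi)=0$. At the remaining nodes the left side is therefore at most
$cN^{-4a}$. Since $h_i=L\omega_i/(1-\tau_i)$, summation and (R4) give
$\|w\|_1\le cN^{-2a}$. Adding $w(-1)(1-\tau)/2$ to $p$ enforces $p(-1)=\zeta(-1)$ and
preserves both bounds. Hence $\C{E}_N\le cN^{-2a}$.

(c) and (d). Put $\gamma=2\beta/(2\beta+1)$ and $\xi=s^{-\beta}$, which is comparable
to $\theta^{-2\beta}$ on $(0,\pi]$. A complex increment $\Delta$ of $\theta$, small
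relative to $\theta$, changes $\xi$ by at most $c\,\xi|\Delta|/\theta$. Hence, for a
small constant $d_1>0$, the time $t=\phi(\cos\theta)$ changes by less than $d(1+t)$
when
\[
|\Delta|\le d_1\theta\ \mbox{ in case (c)},\qquad
|\Delta|\le d_1\theta^{2\beta+1}\ \mbox{ in case (d)}.
\]
For $k\ge1$, Lemma~\ref{decay}(iii) and Cauchy's estimate give, respectively,
\[
|Z^{(k)}(\theta)|\le(ck)^k\xi^{k/(2\beta)}e^{-\sigma L\xi},\qquad
|Z^{(k)}(\theta)|\le(ck)^k\xi^{k/\gamma}\exp(-\sigma Le^\xi).
\]
Thus $Z\in\C{C}^\infty(\R)$, and all its derivatives vanish at $\theta=0$. Now
maximize over $\xi$. In case (d), note that either $\xi\le2\log k$ or
$e^\xi\ge ke^{\xi/2}$. For $k\ge2$ we obtain, respectively,
\[
|Z^{(k)}|\le(ck^{1/\gamma})^k,\qquad|Z^{(k)}|\le(ck(\log k)^{1/\gamma})^k .
\]
In the inequality $|a_j|\le2j^{-k}\sup|Z^{(k)}|$, choose
$k=\lfloor\epsilon j^\gamma\rfloor$ in case (c) and
$k=\lfloor\epsilon j/(\log j)^{1/\gamma}\rfloor$ in case (d), with $\epsilon$ small.
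Then $|a_j|\le2e^{-k}$ for large $j$.

Finally, $p=\C{I}_N\zeta$ is admissible in (\ref{EN}) because $\tau_1=-1$. It
satisfies $\|\zeta-p\|_0=0$, however large the $h_i$ are. Also
$\|\partial(\zeta-p)\|_0\le c\|\zeta'-p'\|_\infty$, since $\inf\phi'>0$. By (R2) and
Markov's inequality for the Chebyshev polynomials,
\[
\kappa_N\C{E}_N\le cN^4E_{N-2}(\zeta')\le cN^4\sum_{j\ge N}j^2|a_j| .
\]
This gives the stated bounds with a smaller $\epsilon$.
\end{proof}

\section{Invertibility}\label{inverse}

In this section and the next, $\phi$ is an arbitrary time map. For $y\in\C{P}_N^n$
and $a\in[-1,1]$, let
\[
p_a(\tau)=\frac{y(\tau)-y(a)}{\tau-a}\in\C{P}_{N-1}^n .
\]
Since $y'=p_a+(\tau-a)p_a'$, (R1) and an integration by parts give the Hardy type
identity
\begin{equation}\label{hardy}
\langle p_a,\partial y\rangle=\int_{-1}^1p_a\tr y'\,d\tau
=\frac12\|p_a\|_{\C{L}^2}^2+\frac{1-a}2|p_a(1)|^2+\frac{1+a}2|p_a(-1)|^2 .
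\end{equation}
For $a=-1$, this is a polynomial version of the diagonal scaling used to solve the
stage equations of implicit Runge--Kutta methods \cite[Sect.~IV.14]{HW}. We let $a$
vary in order to obtain equicontinuity.

\begin{lemma}\label{local}
For $y\in\C{V}_N$ the following hold.
\begin{itemize}
\item[\rm(i)] $|y(1)|+\|p_{-1}\|_{\C{L}^2}+\|p_{-1}\|_0\le c\|y\|_1$.
\item[\rm(ii)] For scalar $\psi\in\C{C}^5[-1,1]$,
\[
\Big|\sum_i\omega_i(\psi y'+\psi'y)(\tau_i)-\psi(1)y(1)\Big|
\le cN^{-1}\|\psi\|_{\C{C}^5}\|y\|_1 .
\]
\item[\rm(iii)] For each $b\in J$ there is $c_b$, independent of $N$ and $y$, such
that $|y(a)-y(\bar a)|\le c_b|a-\bar a|^{1/2}\|y\|_1$ for $a,\bar a\in[-1,b]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $p=p_{-1}=y/(1+\tau)$. We have $h_i\le c\omega_i$ if $\tau_i\le0$, and
$|p_i|\le|y_i|$ if $\tau_i>0$. Hence $\|p\|_0\le c\|p\|_{\C{L}^2}+\|y\|_0$ by (R1).
By (\ref{hardy}),
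\[
\tfrac12\|p\|_{\C{L}^2}^2+\tfrac14|y(1)|^2
\le(c\|p\|_{\C{L}^2}+\|y\|_0)\|\partial y\|_0 ,
\]
and (i) follows from Young's inequality.

(ii) By (\ref{parts}), the left side vanishes when $\psi$ is replaced by
$\C{I}_N\psi$. By (R2) and Jackson's theorem,
$\|\psi-\C{I}_N\psi\|_{\C{C}^1}\le cN^{-1}\|\psi\|_{\C{C}^5}$. It remains to use (i)
and the bound $\sum_i\omega_i|y_i|\le c\|y\|_0$, which holds since $\inf\phi'>0$.

(iii) If $t_f<\infty$, then $\|y'\|_{\C{L}^2}\le c\|y\|_1$ by (R1), which suffices.
Let $t_f=\infty$. Choose a smooth $\chi:[-1,1]\to[0,1]$ that vanishes on a
neighborhood of $[-1,b]$ and equals $1$ near $\tau=1$. The functions
$\psi_a=\chi/(\tau-a)$, $a\in[-1,b]$, are uniformly bounded in $\C{C}^5$. We have
\[
\langle p_a,\partial y\rangle=\langle(1-\chi)p_a,\partial y\rangle
+\langle\psi_ay,\partial y\rangle-y(a)\tr\sum_i\omega_i\psi_a(\tau_i)y'(\tau_i).
\]
The first term is at most $c\|p_a\|_{\C{L}^2}\|y\|_1$, since $\phi'$ is bounded on
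the support of $1-\chi$. The second is at most $c\|y\|_1^2$. By (i) and (ii), the
third is at most $c|y(a)|\,\|y\|_1$. Averaging the inequality
$|y(a)|\le|y_i|+2|p_a(\tau_i)|$ with the weights $\omega_i/2$ gives
$|y(a)|\le c(\|y\|_0+\|p_a\|_{\C{L}^2})$. Now (\ref{hardy}) implies
$\|p_a\|_{\C{L}^2}\le c\|y\|_1$, uniformly for $a\in[-1,b]$. For
$a\le\tau\le\bar a$,
\[
|y(a)-y(\bar a)|\le(\bar a-a)(|p_a(\tau)|+|p_{\bar a}(\tau)|).
\]
Average over $\tau\in[a,\bar a]$ and apply the Schwarz inequality.
\end{proof}

Let $\C{C}_c(I)$ be the continuous functions on $I$ with compact support. By (R1),
$\sum_ih_i\psi(t_i)\to\int_I\psi\,dt$ for $\psi\in\C{C}_c(I)$. For nodal vectors
$w^N$ with $\|w^N\|_0$ bounded, write $w^N\rightharpoonup w$ if
\[
\sum_ih_i\psi(t_i)\tr w^N_i\to\int_I\psi\tr w\,dt
\quad\mbox{for all vector valued }\psi\in\C{C}_c(I).
\]
The Schwarz inequality, a diagonal argument, and the Riesz representation theorem
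show that every bounded sequence has a subsequence with such a limit
$w\in\C{L}^2(I)$, and that
\begin{equation}\label{lsc}
\|w\|_{\C{L}^2(I)}\le\liminf\|w^N\|_0 .
\end{equation}
This convergence is preserved by multiplication with a bounded continuous matrix
function of $t$.

\begin{lemma}\label{compact}
Suppose $y^N\in\C{V}_N$ and $\|y^N\|_1\le1$ along a sequence $N\to\infty$. There are
a subsequence and $y\in\C{H}^1(I)$ with $y(0)=0$ such that $y^N\circ\phi^{-1}\to y$
uniformly on compact subsets of $I$, $y^N\rightharpoonup y$, and
$\partial y^N\rightharpoonup\dot y$.
\end{lemma}

\begin{proof}
Lemma~\ref{local}(iii) and the Arzel\`a--Ascoli theorem give a locally uniform limit
$y$. Then $y^N\rightharpoonup y$, so $y\in\C{L}^2(I)$. We may also assume that
$\partial y^N\rightharpoonup w\in\C{L}^2(I)$. For smooth $\psi$ with compact support
in $(-1,1)$, passing to the limit in Lemma~\ref{local}(ii) gives
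\[
\int_{-1}^1\left[\psi\,\phi'\,(w\circ\phi)+\psi'\,(y\circ\phi)\right]d\tau=0 .
\]
Hence $y$ is locally absolutely continuous and $\dot y=w$.
\end{proof}

\begin{proposition}\label{dynamics}
Let $F:I\to\R^{n\times n}$ be continuous. If $t_f=\infty$, assume that $F(\infty)$
exists and is Hurwitz. Then for all large $N$,
\[
\|y\|_1\le c\|\partial y-Fy\|_0\qquad\mbox{for all }y\in\C{V}_N ,
\]
and $y\mapsto\partial y-Fy$ is a bijection from $\C{V}_N$ onto $\R^{nN}$.
\end{proposition}

\begin{proof}
If the inequality fails, there is a sequence $N\to\infty$ with $\|y^N\|_1=1$ and
$\|\partial y^N-Fy^N\|_0\to0$. The limit from Lemma~\ref{compact} satisfies
$\dot y=Fy$ and $y(0)=0$. Hence $y^N\to0$ uniformly on compact subsets of $J$. It
suffices to show that $\|y^N\|_0\to0$, because then $\|\partial y^N\|_0\to0$ as well,
a contradiction. This is immediate if $t_f<\infty$.

Let $t_f=\infty$. By Lyapunov's theorem there are a symmetric positive definite $Y$
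and $b<1$ such that $w\tr YF(t)w\le-|w|^2$ for all $w\in\R^n$ and $t\ge\phi(b)$. Put
$p^N=y^N/(1+\tau)$. By Lemma~\ref{local}(i), $\|p^N\|_0\le c$. Apply (\ref{hardy}) to
$Y^{1/2}y^N$ with $a=-1$:
\[
0\le\langle p^N,Y\partial y^N\rangle=\langle p^N,YFy^N\rangle+o(1)
\le-\frac12\sum_{\tau_i>b}h_i|y^N_i|^2+o(1).
\]
In the last step, the nodes $\tau_i\le b$ contribute $o(1)$ by uniform convergence.
Thus $\|y^N\|_0\to0$. Bijectivity follows since $\dim\C{V}_N=nN$.
\end{proof}

\section{$h$-norm bounds for the state, control, and costate}\label{hbounds}

Give $\C{V}_N\times\R^{mN}$ the Hilbert norm
$\|(y,v)\|=(\|y\|_1^2+\|v\|_0^2)^{1/2}$, and let
\[
\C{Q}_N(y,v)=y(1)\tr Gy(1)+\langle y,Qy\rangle+2\langle y,Sv\rangle+\langle v,Rv\rangle .
\]
By Lemma~\ref{local}(i), $\C{Q}_N$ is bounded uniformly in $N$, and so is $\C{A}_N$.
The next proof adapts the classical argument for Legendre forms \cite{Hestenes} to
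the varying spaces.

\begin{lemma}\label{coercive}
There is $\Gamma>0$ such that for all large $N$ and all
$(y,v)\in\C{V}_N\times\R^{mN}$,
\begin{equation}\label{coer}
\C{Q}_N(y,v)+\Gamma\|\C{A}_N(y,v)\|_0^2\ge\Gamma^{-1}\|(y,v)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there is a sequence $N\to\infty$ with
\[
\|(y^N,v^N)\|=1,\qquad\|\C{A}_N(y^N,v^N)\|_0\to0,\qquad\limsup\C{Q}_N(y^N,v^N)\le0 .
\]
Pass to a subsequence for which Lemma~\ref{compact} applies and
$v^N\rightharpoonup v$. Then $(y,v)\in\C{H}^1(I)\times\C{L}^2(I)$, $\dot y=Ay+Bv$, and
$y(0)=0$. Put $M_\infty=M(\infty)$ if $t_f=\infty$, and $M_\infty=K_2=0$ otherwise.
With $w^N=v^N+R^{-1}S\tr y^N$, completing the square gives
\begin{equation}\label{split}
\begin{aligned}
\C{Q}_N(y^N,v^N)={}&\Big[\|R^{1/2}w^N\|_0^2+\|M_\infty^{1/2}y^N\|_0^2\Big]\\
&+\Big[y^N(1)\tr Gy^N(1)+\langle y^N,(M-M_\infty)y^N\rangle\Big].
\end{aligned}
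\end{equation}
The second bracket converges to the corresponding part of $\C{Q}(y,v)$. For
$t_f<\infty$ this follows from uniform convergence. For $t_f=\infty$ we have $G=0$,
and $M-M_\infty$ is a uniform limit of functions with compact support, so locally
uniform convergence and the bound $\|y^N\|_0\le1$ suffice. By (\ref{lsc}) applied to
the first bracket,
\[
\C{Q}(y,v)\le\liminf\C{Q}_N(y^N,v^N)\le0 .
\]
By (A2), $(y,v)=0$. Hence the second bracket in (\ref{split}) tends to zero, and then
so does the first. Consequently the right side of
\[
\partial y^N-(\bar A+K_2M_\infty)y^N=\C{A}_N(y^N,v^N)+Bw^N-K_2M_\infty y^N
\]
tends to zero in $\|\cdot\|_0$. By (A3), Proposition~\ref{dynamics} applies to
$F=\bar A+K_2M_\infty$, and it gives $\|y^N\|_1\to0$. Since $\|w^N\|_0\to0$, also
$\|v^N\|_0\to0$. This contradicts the normalization.
\end{proof}

We now apply Brezzi's argument for saddle point problems \cite{Brezzi}.

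\begin{lemma}\label{hnorm}
For all large $N$ and each $r\in\C{Y}$, the system $(\ref{L1})$--$(\ref{L3})$ has a
unique solution, and
\[
\|y\|_1+|y(1)|+\|v\|_0+\|\mu\|_0\le c\|r\|_h .
\]
\end{lemma}

\begin{proof}
We have $\C{A}_N(y,K_1y)=\partial y-(A+BK_1)y$, where we take $K_1=0$ if
$t_f<\infty$. By Proposition~\ref{dynamics}, $\C{A}_N$ has a right inverse $\C{R}_N$
with $\|\C{R}_Nw\|\le c\|w\|_0$. Let $\C{B}_N$ be the symmetric bilinear form of
$\C{Q}_N$. Equations (\ref{L2})--(\ref{L3}) say that for all
$(w,\bar v)\in\C{V}_N\times\R^{mN}$,
\begin{equation}\label{saddle}
\langle\mu,\C{A}_N(w,\bar v)\rangle=\C{B}_N((y,v),(w,\bar v))
+(r^4)\tr w(1)+\langle r^2,w\rangle+\langle r^3,\bar v\rangle .
\end{equation}
By Lemma~\ref{coercive}, $\C{B}_N$ is uniformly coercive on $\ker\C{A}_N$. So there is
exactly one $(y,v)\in\C{R}_Nr^1+\ker\C{A}_N$ for which the right side of
(\ref{saddle}) vanishes on $\ker\C{A}_N$. Using Lemma~\ref{local}(i), we get
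$\|(y,v)\|+|y(1)|\le c\|r\|_h$. Since $\C{A}_N$ is onto, (\ref{saddle}) then holds for
exactly one $\mu$. The choice $(w,\bar v)=\C{R}_N\mu$ gives $\|\mu\|_0\le c\|r\|_h$.
\end{proof}

\section{$\infty$-norm bounds}\label{supbounds}

For a general map, a factor $N$ is lost in passing to the sup-norm. The next two
lemmas avoid this loss in the cases where $\kappa_N=1$.

\begin{lemma}\label{embed}
Let $y\in\C{P}_N^n$. If $t_f<\infty$, then $\|y\|_\infty\le c\|y\|_1$. If
$\phi=\phi_{\log}$, then $\|y\|_\infty\le2\|y\|_1+|y(1)|$.
\end{lemma}

\begin{proof}
If $t_f<\infty$, then $\min_i|y_i|\le c\|y\|_0$ and
$\|y'\|_{\C{L}^2}\le c\|\partial y\|_0$ by (R1).

Let $\phi=\phi_{\log}$, so that $\phi'=L/(1-\tau)$ and $\nu=-1$. Then $q(1)=1$ and
$\|q\|_\infty\le1$. The polynomial $\hat y=y-y(1)q$ vanishes at $1$ and agrees with
$y$ at the nodes. Apply (R3) to $\hat y/(1-\tau)$ and to $y'$, and change the variable
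to $t$:
\[
\int_0^\infty|\hat y\circ\phi^{-1}|^2dt\le\|y\|_0^2,\qquad
\int_0^\infty\Big|\frac{d}{dt}(y\circ\phi^{-1})\Big|^2dt\le\|\partial y\|_0^2 .
\]
By the first bound, each time interval of length one contains a point where
$|\hat y|\le\|y\|_0$, and hence $|y|\le\|y\|_0+|y(1)|$. By the second, $y$ varies by
at most $\|\partial y\|_0$ on that interval.
\end{proof}

The discrete costate equation is a collocation equation only at the interior nodes,
so the costate needs a separate argument.

\begin{lemma}\label{costate}
Let $t_f<\infty$ or $\phi=\phi_{\log}$. If $\mu\in\C{P}_{N-1}^n$, $b\in\R^n$, and
$d\in\R^{nN}$ satisfy $\langle\mu,\partial w\rangle=b\tr w(1)+\langle d,w\rangle$ for
all $w\in\C{V}_N$, then
\[
\|\mu\|_\infty\le c(\|\mu\|_0+\|d\|_0+|b|).
\]
\end{lemma}

\begin{proof}
By (\ref{parts}), $(\mu(1)-b)\tr w(1)=\langle\partial\mu+d,w\rangle$. The values of
$w\in\C{V}_N$ at $+1$ and at the $N-1$ interior nodes are arbitrary. Therefore
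$(\partial\mu)_i=-d_i$ at the interior nodes, and $\mu(1)=b$ if $\nu=-1$.

Let $k$ be the index with $\tau_k=\nu$. We have $\|P_{N-1}\|_0\le c$. For
$t_f<\infty$ this follows from $|P_{N-1}|\le1$, and for $\phi_{\log}$ the formula in
(R1) gives $\|P_{N-1}\|_0^2=L/N$. By orthogonality and (R1),
$\sum_i\omega_iP_{N-1}(\tau_i)\mu'(\tau_i)=0$. Hence
\begin{equation}\label{endpoint}
\omega_k|\mu'(\nu)|\le\|P_{N-1}\|_0\|d\|_0\le c\|d\|_0 .
\end{equation}

Let $\bar q=(P_N+\nu P_{N-1})/2$. Then $\bar q(-\nu)=0$ and
$|\bar q(\nu)|=\|\bar q\|_\infty=1$. At the nodes $\bar q=\nu P_{N-1}$, so
$\|\bar q\|_0\le c$. Since $\bar q$ is orthogonal to $\C{P}_{N-2}$,
\[
\sum_i\omega_i\bar q'(\tau_i)p(\tau_i)=\int_{-1}^1\bar q'p\,d\tau
=\nu\,\bar q(\nu)p(\nu)\qquad\mbox{for all }p\in\C{P}_{N-1}.
\]
Thus $\bar q'$ vanishes at the interior nodes, and $\omega_k|\bar q'(\nu)|=1$. Define
\[
\hat\mu=\mu-\frac{\mu'(\nu)}{\bar q'(\nu)}\,\bar q\in\C{P}_N^n .
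\]
By (\ref{endpoint}), $\|\mu-\hat\mu\|_\infty+\|\mu-\hat\mu\|_0\le c\|d\|_0$. Also
$\partial\hat\mu$ equals $-d_i$ at the interior nodes and $0$ at $\nu$, so
$\|\partial\hat\mu\|_0\le\|d\|_0$. If $\nu=-1$, then $\hat\mu(1)=b$. Now apply
Lemma~\ref{embed} to $\hat\mu$.
\end{proof}

\begin{lemma}\label{stable}
There is a constant $c_0$ such that for all large $N$, the solution
$\Theta=\C{S}_Nr$ of $(\ref{L1})$--$(\ref{L3})$ satisfies
$\|\C{S}_Nr\|_{\C{X}}\le c_0\|r\|_{\C{Y}}$.
\end{lemma}

\begin{proof}
We claim that $\|y\|_\infty+\|\mu\|_\infty\le c\kappa_N\|r\|_h$. If $t_f<\infty$ or
$\phi=\phi_{\log}$, this follows from Lemmas~\ref{hnorm}, \ref{embed},
and~\ref{costate}, the last with $b=Gy(1)+r^4$ and $d=A\tr\mu+Qy+Sv+r^2$. For other
maps, use the inequality $\|p\|_\infty\le N\|p\|_{\C{L}^2}$ on $\C{P}_{N-1}^n$; see
(\ref{nik}). It applies to $y/(1+\tau)$ and to $\mu$. Their $\C{L}^2$ norms are at
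most $c\|y\|_1$ by Lemma~\ref{local}(i) and $c\|\mu\|_0$ by (R1). This proves the
claim. Since $R^{-1}$ is bounded, (\ref{L3}) gives
$|v_i|\le c(|y_i|+|\mu_i|+|r^3_i|)$. Together with Lemma~\ref{hnorm}, these estimates
bound every term of $\|\Theta\|_{\C{X}}$.
\end{proof}

\begin{proof}[Proof of Theorems~$\ref{main}$ and~$\ref{rates}$]
Choose $\rho$ by Lemma~\ref{lip} with $\varepsilon=1/(2c_0)$. The map
$\Theta\mapsto\C{S}_Nr(\Theta)$ has Lipschitz constant $1/2$ on $\C{D}_\rho$, and its
fixed points correspond to the solutions of (\ref{kkt}). Hence there is at most one
solution with $\delta\le\rho$.

By Lemma~\ref{res}, every $\Theta$ in the ball
$\|\Theta\|_{\C{X}}\le2c_0\|r(0)\|_{\C{Y}}$ satisfies
\[
\delta(x,u,\lambda)\le\C{E}_N+\kappa_N\|\Theta\|_{\C{X}}\le c\,\kappa_N\C{E}_N .
\]
For large $N$ this ball lies in $\C{D}_\rho$, and it is mapped into itself. The
contraction principle gives a solution that satisfies the upper bound in
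(\ref{maineq}). The lower bound holds because $x^N$ and $\lambda^N$ have degree at
most $N$.

At this solution, the constraint Jacobian and the Hessian of the Lagrangian have the
same form as $\C{A}_N$ and $\C{Q}_N$. Their coefficient matrices differ from those of
$\C{A}_N$ and $\C{Q}_N$ by $o(1)$, uniformly over the nodes, since $\delta_N\to0$. The
left side of (\ref{coer}) therefore changes by $o(1)\|(y,v)\|^2$. For large $N$, the
Hessian is thus positive definite on the null space of the constraint Jacobian. This
is the second-order sufficient condition for a strict local minimum
\cite[Thm.~12.6]{NW}, and Theorem~\ref{main} is proved. Theorem~\ref{rates} now
follows from Proposition~\ref{approx}.
\end{proof}

\section{Lower bounds and illustrations}\label{sharp}

\begin{proof}[Proof of Theorem~$\ref{lower}$]
We use the function $Z$ of (\ref{Z}), together with the inequalities
$E_N(\zeta)\le\delta_N$ and $|a_j|\le2E_{j-1}(\zeta)$.

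(a) By Theorem~\ref{rates}(b), the upper limit is at most $-2L\sigma^*$. Suppose it is
smaller. Then $E_N(\zeta)=O(N^{-2b})$ for some $b>L\sigma^*$. We may assume that $2b$
is not an integer and that $[L\sigma^*,b]$ contains no integer. By Bernstein's inverse
theorem, a periodic function with trigonometric approximation error $O(N^{-2b})$ lies
in the H\"older class of order $2b$. Since $Z$ is even,
\[
Z(\theta)=\sum_{0\le j<b}c_j\theta^{2j}+O(|\theta|^{2b})\qquad\mbox{as }\theta\to0 .
\]
Every $j$ in the sum is less than $L\sigma^*$, while
$Z(\theta)=O(|\theta|^{2L\sigma})$ for all $\sigma<\sigma^*$. Hence all $c_j$ vanish.
This gives $z^*(t)=O(e^{-bt/L})$, contrary to the definition of $\sigma^*$.

(b) Let $\gamma=2\beta/(2\beta+1)$ and suppose the claim fails. Then for every $K>0$
we have $|a_j|=O(\exp(-2Kj^\gamma))$. Hence there is $c_K$ such that for all $k\ge1$,
\[
|Z^{(k)}|\le c_K\sup_jj^ke^{-Kj^\gamma}\le c_K\big(k/(\gamma K)\big)^{k/\gamma}.
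\]
The proof of Proposition~\ref{approx} showed that $Z$ and all its derivatives vanish
at $0$. By Taylor's formula and $k!\ge(k/e)^k$,
\[
|Z(\theta)|\le c_K\left[e\,\theta\,k^{1/(2\beta)}(\gamma K)^{-1/\gamma}\right]^k,
\qquad\theta>0 .
\]
Given $b>0$, take $k=\lfloor b\theta^{-2\beta}\rfloor$ for small $\theta$, and choose
$K$, independent of $\theta$, so that the bracket is at most $1/e$. Thus
$Z(\theta)=O(\exp(-b\theta^{-2\beta}))$ for every $b$. Since $t\le c\theta^{-2\beta}$,
this means $\sigma^*=\infty$, contrary to Lemma~\ref{decay}(i).

(c) Here $x^*(t)=(e^{-t},e^{-\sqrt2\,t})$ and $\lambda^*=-u^*=-\dot x^*$, and
(A1)--(A3) hold. If the claim fails, then
$|a_j|\le cj^{-2}\exp(-\epsilon_1j/\log j)$ for some $\epsilon_1>0$ and all $j\ge2$.
For $j,k\ge2$,
\[
j^k\exp(-\epsilon_1j/\log j)\le(ck\log k)^k .
\]
To see this, use $\log j\le2\log k$ when $j\le k^2$, and $j\ge k\sqrt j$ when $j>k^2$.
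Hence $|Z^{(k)}|\le(ck\log k)^k$ for $k\ge2$. By the Denjoy--Carleman theorem
\cite[Thm.~19.11]{Rudin}, a function with such bounds that vanishes to infinite order
at a point is identically zero. The two state components $Z_1$ and $Z_2$ therefore
vanish at $\theta=0$ to finite integer orders $k_1,k_2\ge1$. But $Z_2=Z_1^{\sqrt2}$,
so $k_2=\sqrt2\,k_1$, which is impossible.
\end{proof}

Two problems with known solutions illustrate the scope of the theorems. The first is
the test problem of \cite{HHR}:
\[
\min\left\{-x(2):\ \dot x=\tfrac52(-x+xu-u^2),\ x(0)=1\right\}.
\]
Here $\nabla^2C=0$ and $\nabla_{xx}H=0$, so the convexity hypothesis of
\cite{HHMRW,HHR} fails. The solution has $u^*=x^*/2$ and $\lambda^*<0$. Hence $B=0$
and $R=-5\lambda^*>0$. The linearized dynamics force $y=0$, and (A2) holds. Since the
solution is analytic, Theorem~\ref{rates}(a) with $\phi(\tau)=1+\tau$ proves the
geometric convergence observed in \cite{HHR}.

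The second is the unstable regulator
\[
\min\left\{\tfrac12\int_0^\infty(x^2+u^2)\,dt:\ \dot x=x+u,\ x(0)=1\right\}.
\]
It has $x^*=e^{-\sqrt2\,t}$ and $\lambda^*=-u^*=(1+\sqrt2)x^*$, and it satisfies
(A1)--(A3). The logarithmic maps with $L=1$ and $L=2$ converge with orders $2\sqrt2$
and $4\sqrt2$, and with no higher order. The rational map converges at the rate
$\exp(-\epsilon N^{2/3})$, which no logarithmic map with $\sqrt2\,L\notin\mathbb{Z}$
can match.

\section{Conclusions}

Under (A1)--(A3), the linearized optimality system of the Radau scheme is stable in
the $h$-norms, uniformly for large $N$, for every fixed time map and for both finite
and infinite horizons. This reduces the error analysis to polynomial approximation of
the mapped extremal. On a finite horizon, the rate $N^{2-\eta}$ of \cite{HHR} improves
to $N^{-\eta}$, with no small Jacobian and with convexity required only in the control
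and along the linearized dynamics. On an infinite horizon, the logarithmic map gives
an algebraic rate for smooth data. For analytic data, faster growing maps give rates
that are geometric up to a power of $\log N$ in the exponent. The results are local,
and the compactness arguments give no explicit threshold for $N$. Control constraints,
discounting, and rounding errors are not treated.

\section{Appendix}

We verify (R2)--(R4). Expanding $p\in\C{P}_{N-1}^n$ in Legendre polynomials and using
$|P_j|\le1$ gives
\begin{equation}\label{nik}
\|p\|_\infty\le(N/\sqrt2)\,\|p\|_{\C{L}^2}.
\end{equation}

\emph{Proof of} (R2). By (R1), $\|\C{I}_Nw\|_{\C{L}^2}\le\sqrt2\,\|w\|_\infty$. By
(\ref{nik}) and Markov's inequality, $\|\C{I}_Nw\|_{\C{C}^1}\le cN^3\|w\|_\infty$.
Choose a polynomial $p$ of degree at most $N-1$ with $p(-1)=\psi(-1)$ and
$\|\psi'-p'\|_\infty=E_{N-2}(\psi')$. Now apply this bound to $w=\psi-p$, noting that
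$\psi-\C{I}_N\psi=w-\C{I}_Nw$.

\emph{Proof of} (R3). The polynomial $F=(1+\tau)\prod_{i=2}^N(\tau-\tau_i)^2$ is monic
of degree $2N-1$, is nonnegative on $[-1,1]$, and vanishes at the nodes. If $b$ is the
coefficient of $\tau^{N-1}$ in $p$, then $(1-\tau)|p|^2+|b|^2F\in\C{P}_{2N-2}$. By
(R1),
\[
\sum_i\omega_i(1-\tau_i)|p_i|^2
=\int_{-1}^1(1-\tau)|p|^2d\tau+|b|^2\int_{-1}^1F\,d\tau .
\]

\emph{Proof of} (R4). For $\nu=-1$ we have $q(1)=\|q\|_\infty=1$, so
$\|q'\|_\infty\le N^2$ by Markov's inequality. The polynomial
$p=(1-q)/(1-\tau)\in\C{P}_{N-1}$ therefore satisfies
$|p(\tau)|\le\min\{N^2,2/(1-\tau)\}$. Since $p(\tau_i)=1/(1-\tau_i)$, we obtain
$1-\tau_i\ge N^{-2}$ and
\[
\sum_i\frac{\omega_i}{(1-\tau_i)^2}=\int_{-1}^1p^2\,d\tau\le4N^2 .
\]

\end{document}
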